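# An Elementary Proof of Global Convergence for Discrete Double-Bracket Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Feng diagonalize a symmetric matrix $C$ by the Cayley iteration on $SO(n)$ with generator $\Omega=[A,\operatorname{diag}A]$, where $A=M^\top CM$. The iteration ignores shifts $C\mapsto C+\sigma^2I$. They prove that for small steps every orbit converges, and almost every orbit converges to an eigenbasis. Their proof uses the Łojasiewicz inequality and the center-stable manifold theorem. We give a shorter, self-contained proof that uses neither. Its main step is a one-sided gradient inequality, obtained by rounding the diagonal of a projector to zeros and ones. The same proof allows repeated eigenvalues, shows that every orbit converges geometrically, and covers all steps $\eta<2/(\lambda_{\max}-\lambda_{\min})^2$. This threshold is sharp.

## 1 Introduction

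An eigensolver that observes $C_k=C_{\rm sig}+\sigma_k^2I+E_k$ should be unaffected by the scalars $\sigma_k^2$. Li and Feng [9] study an iteration with this property ($\sigma^2$-immunity, their Theorem 2.1). Their main convergence result (Theorem 4.8) concerns the case $E_k=0$, with a simple spectrum and a step $0<\eta<1/L_C$. Here
$$L_C=(4\sqrt n+8)\|C_e\|_2^2$$
and $C_e$ is the trace-free part of $C_{\rm sig}$. The theorem says that every orbit converges to a critical point of the off-diagonal energy $f$, and that the limit is a global minimum for Haar-almost every start.

The difficulty is that the critical points of $f$ can be degenerate and non-isolated, even for a simple spectrum. The proof in [9] therefore obtains a single limit from the Łojasiewicz inequality and a capture argument. It excludes saddles with the center-stable manifold theorem. One can quote general convergence theorems for these two steps [1, 13], but they rest on the same two results.

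Our starting point is that $f$ is a concave function of $\operatorname{diag}A$, so it lies below its tangent planes. At a critical point, the tangent plane involves only the traces of certain diagonal blocks of $A$. Nearby, each of these traces is within $O(\|\Omega\|_F^2)$ of a finite set. This bounds $f$ from above, and a descent method needs no other bound.

**Contributions.**

1. **Descent from a factorization.** An exact formula for the Cayley step replaces the gradient Lipschitz bounds and path estimates of [9] (Lemma 3.1).
2. **Convergence from block traces.** Near any critical point $P$ we prove $f(M)-f(P)\le K\|\Omega(M)\|_F^2$ by linear algebra (Lemmas 4.1 and 4.2). Convergence then amounts to summing a geometric series.
3. **Saddle avoidance without invariant manifolds.** A classical cone estimate shows that the points trapped near a saddle meet each line in a fixed direction at most once. One evaluation of the Jacobian, at a maximum of $f$, makes this local statement global (Lemma 4.5).

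**Scope.** We prove Theorems 2.1 and 4.8 of [9], as Theorems 2.1 and 4.6 below. Their input-to-state stability theorem follows as Corollary 3.2. No lemma of [9] is assumed. Besides linear algebra, the inverse function theorem and Fubini's theorem, we use one elementary fact [12]:

> **(Z)** A real-analytic function on a connected real-analytic manifold either vanishes identically or has a zero set of measure zero.

## 2 Problem Setup and $\sigma$-Immunity

### 2.1 Objective and Cayley Iteration

We write $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$. The Frobenius norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_2$. For a real symmetric $C$ and $M\in SO(n)$, set
$$A=M^\top CM,\qquad D=\operatorname{diag}A,\qquad f_C(M)=\tfrac12\|A-D\|^2,\qquad \Omega_C(M)=[A,D].$$
The generator is skew-symmetric, with entries
$$\Omega_{ij}=(A_{jj}-A_{ii})A_{ij}.\tag{1}$$
Given symmetric observations $C_k=C_{\rm sig}+\sigma_k^2I+E_k$, the iteration is
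$$M_{k+1}=M_k\operatorname{Cay}\big(\eta_k\Omega_{C_k}(M_k)\big),\qquad \operatorname{Cay}(X)=(I-\tfrac12X)^{-1}(I+\tfrac12X).$$
Without a subscript, $f$ and $\Omega$ refer to $C_{\rm sig}$. The noiseless step of size $\eta$ is
$$T(M)=M\operatorname{Cay}(\eta\Omega(M)).$$

Let $C_e$ and $E_{e,k}$ be the trace-free parts of $C_{\rm sig}$ and $E_k$, and let
$$s=\lambda_{\max}(C_{\rm sig})-\lambda_{\min}(C_{\rm sig}).$$
We assume $s>0$, since otherwise $f$ and $\Omega$ vanish identically. Note that
$$s^2\le4\|C_e\|_2^2<L_C.\tag{2}$$

### 2.2 $\sigma^2$-Immunity

**Theorem 2.1 ($\sigma^2$-Immunity).** *The following hold for every sequence $(\sigma_k^2)$.*

1. *$\Omega_{C+\alpha I}=\Omega_C$ and $f_{C+\alpha I}=f_C$ for all $\alpha\in\mathbb R$.*
2. *The observations $C_k$ and $C_{\rm sig}+E_k$ produce the same iterates.*
3. *The input $U_k=\Omega_{C_k}(M_k)-\Omega(M_k)$ satisfies $\|U_k\|\le4\|C_e\|_2\|E_{e,k}\|+2\|E_{e,k}\|^2$.*
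4. *For every $\eta>0$ and $M\in SO(n)$,*
$$f(T(M))\le f(M)-\eta\big(1-\tfrac12\eta s^2\big)\|\Omega(M)\|^2.\tag{3}$$
*By (2), the same holds with $L_C$ in place of $s^2$. In particular, every step $\eta\le1/L_C$ is stable.*

*Proof.* Parts 1–3 are immediate, as in [9]. Adding $\alpha I$ to $C$ adds it to both $A$ and $D$, which changes neither $[A,D]$ nor $A-D$. Part 2 follows by induction. For part 3, part 1 lets us take $A=M_k^\top C_eM_k$ and $G=M_k^\top E_{e,k}M_k$. Then
$$U_k=[A,\operatorname{diag}G]+[G,D]+[G,\operatorname{diag}G],$$
and we apply $\|[Y,Z]\|\le2\|Y\|_2\|Z\|$ to each term. Part 4 is Lemma 3.1 below with $X=\eta\Omega(M)$. ∎

In [9], $1/L_C$ is called the maximal stable step size. What is proved there is that it suffices for descent, which is the content of part 4. Corollary 4.7 shows that the true threshold is $2/s^2$.

### 2.3 Normalization and Basic Identities

By part 1 we may shift $C_{\rm sig}$ so that its extreme eigenvalues are $\pm s/2$. We do so from now on, and denote its eigenvalues by $\lambda_1,\dots,\lambda_n$. Thus $\|D\|_2\le\|A\|_2=s/2$.

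Since $f=\frac12\|C_{\rm sig}\|^2-\frac12\|D\|^2$, any two points $M,M'$, with matrices $A,D$ and $A',D'$, satisfy
$$\boxed{f(M')-f(M)=-\langle D,A'-A\rangle-\tfrac12\|D'-D\|^2.}\tag{4}$$

For symmetric $B$, the operator $\operatorname{ad}_B=[B,\cdot\,]$ is self-adjoint. For $X\in\mathfrak{so}(n)$ we have $A(Me^{tX})=A+t[A,X]+O(t^2)$. Hence (4) gives
$$\tfrac{d}{dt}\big|_{t=0}f(Me^{tX})=-\langle D,[A,X]\rangle=-\langle\Omega(M),X\rangle.\tag{5}$$
So the critical points of $f$ are the zeros of $\Omega$.

For $X\in\mathfrak{so}(n)$ put $R_X=(I-\frac12X)^{-1}$. Then
$$\|R_X\|_2\le1,\qquad \operatorname{Cay}(X)-I=2(R_X-I)=R_XX.\tag{6}$$
The inequality holds because $\|(I-\frac12X)v\|^2=\|v\|^2+\frac14\|Xv\|^2$. By (6), the fixed points of $T$ are also the zeros of $\Omega$.

## 3 Lyapunov Descent and Input-to-State Stability

**Lemma 3.1 (Cayley Descent).** *For all $M\in SO(n)$ and $X\in\mathfrak{so}(n)$,*
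$$f(M\operatorname{Cay}(X))\le f(M)-\langle\Omega(M),X\rangle+\tfrac12s^2\|X\|^2.$$

*Proof.* Let $A'=A(M\operatorname{Cay}(X))$ and $B=R_X^\top AR_X$. Then
$$A=(I+\tfrac12X)B(I-\tfrac12X),\qquad A'=(I-\tfrac12X)B(I+\tfrac12X),$$
so $A'-A=[B,X]$. By (6), the matrix $B-A=R_X^\top A(R_X-I)+(R_X-I)^\top A$ has norm at most $\frac s2\|X\|$. Therefore
$$\langle D,A'-A\rangle=\langle[B,D],X\rangle=\langle\Omega,X\rangle+\langle[B-A,D],X\rangle\ge\langle\Omega,X\rangle-\tfrac12s^2\|X\|^2.$$
Insert this in (4). ∎

The deduction used in [9] now gives their Theorem 3.3 on a larger range of steps. We do not use it later.

**Corollary 3.2 (Input-to-State Stability).** *Let $0<\eta\le1/s^2$ and $M_{k+1}=M_k\operatorname{Cay}(\eta(\Omega(M_k)+U_k))$, where $U_k\in\mathfrak{so}(n)$ and $\|U_k\|\le\bar U$. Suppose that the diagonal entries of each $A(M_k)$ are pairwise at least $\delta>0$ apart. Then $y_k=\sqrt{f(M_k)}$ satisfies*
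$$y_{k+1}\le(1-\tfrac12\delta^2\eta)y_k+\sqrt2\,\|C_e\|_2\,\eta\bar U,\qquad \limsup_{k\to\infty} y_k\le\frac{2\sqrt2\,\|C_e\|_2}{\delta^2}\,\bar U.$$

*Proof.* By (1), $\|\Omega(M_k)\|^2\ge2\delta^2y_k^2$. So (3) gives $\sqrt{f(T(M_k))}\le(1-\frac12\delta^2\eta)y_k$. The identity $\operatorname{Cay}(X)-\operatorname{Cay}(Y)=R_X(X-Y)R_Y$ gives $\|M_{k+1}-T(M_k)\|\le\eta\bar U$. The map $M\mapsto A(M)$ is $s$-Lipschitz, so $\sqrt f$ has Lipschitz constant at most $s/\sqrt2\le\sqrt2\|C_e\|_2$. This proves the recursion, and iterating it proves the second bound. ∎

## 4 Global Convergence via Block Traces

### 4.1 A One-Sided Gradient Inequality

Let $g>0$ be the least distance between two unequal eigenvalues. Let $\Sigma$ be the finite set of sums $\sum_{i\in J}\lambda_i$ with $J\subseteq\{1,\dots,n\}$.

**Lemma 4.1 (Rounding).** *For every $A=A(M)$ and every orthogonal projector $\Pi$,*
$$\operatorname{dist}\big(\langle\Pi,A\rangle,\Sigma\big)\le\frac{s}{g^2}\,\|[A,\Pi]\|^2.$$

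*Proof.* Write $\Pi=(p_{ij})$ in an orthonormal eigenbasis of $A$. If eigenvalues repeat, choose the basis to diagonalize the compression of $\Pi$ to each eigenspace. Then $p_{ij}=0$ whenever $i\ne j$ and $\lambda_i=\lambda_j$. Since $\Pi^2=\Pi$,
$$\|[A,\Pi]\|^2=\sum_{i\ne j}(\lambda_i-\lambda_j)^2p_{ij}^2\ge g^2\sum_{i\ne j}p_{ij}^2=g^2\sum_ip_{ii}(1-p_{ii}).$$
In $\langle\Pi,A\rangle=\sum_i\lambda_ip_{ii}$, round each $p_{ii}\in[0,1]$ to the nearer of $0$ and $1$. The result lies in $\Sigma$. Each $p_{ii}$ moves by at most $2p_{ii}(1-p_{ii})$, and $|\lambda_i|\le s/2$. ∎

**Lemma 4.2 (One-Sided Gradient Inequality).** *For every critical point $P$ there is a constant $K$ such that, for all $M$ near $P$,*
$$\boxed{f(M)-f(P)\le K\|\Omega(M)\|^2.}$$

*Proof.* Group the equal entries of $D(P)$ into blocks. Thus $D(P)=\sum_b\nu_b\Pi_b$, with distinct numbers $\nu_b$ and coordinate projectors $\Pi_b$. Put $t_b(M)=\langle\Pi_b,A(M)\rangle$.

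For $M$ near $P$, diagonal entries of $A(M)$ in different blocks differ by at least a fixed $\gamma>0$. The $(i,j)$ entry of $[A,\Pi_b]$ is $\pm A_{ij}$ if exactly one of $i,j$ lies in block $b$, and is zero otherwise. So (1) gives $\|[A,\Pi_b]\|\le\|\Omega(M)\|/\gamma$. By Lemma 4.1,
$$\operatorname{dist}(t_b(M),\Sigma)\le\frac{s}{g^2\gamma^2}\|\Omega(M)\|^2.$$
In particular $t_b(P)\in\Sigma$. As $\Sigma$ is finite, $t_b(P)$ is the point of $\Sigma$ nearest to $t_b(M)$ once $M$ is close enough to $P$. Now (4), based at $P$, yields
$$f(M)-f(P)\le\sum_b\nu_b\big(t_b(P)-t_b(M)\big)\le\frac{s\sum_b|\nu_b|}{g^2\gamma^2}\,\|\Omega(M)\|^2.\qquad∎$$

**Remark 4.3 (The Two-Sided Inequality Fails).** Take the spectrum $\{1,0,-1\}$ and a curve $M(t)$ with $A(M(t))=uu^\top-ww^\top$, where
$$u=\tfrac1{\sqrt2}(\cos t,\cos t,\sqrt2\sin t)^\top,\qquad w=\tfrac1{\sqrt2}(1,-1,0)^\top.$$
Then $f(M(t))-f(M(0))=-\frac34\sin^4t$, whereas $\|\Omega(M(t))\|^2=\frac92\sin^6t\cos^2t$. So Lemma 4.2 is false with $|f(M)-f(P)|$ on the left. The failure occurs only below the level $f(P)$, where an orbit descending to $P$ never goes.

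### 4.2 Linearization and Saddle Avoidance

At a critical point $P$, define the linear operator $H_P$ on $\mathfrak{so}(n)$ by $\Omega(Pe^X)=H_PX+O(\|X\|^2)$. Then
$$T(Pe^X)=P\big(I+X+\eta H_PX+O(\|X\|^2)\big).$$
So in the chart $X\mapsto Pe^X$, the derivative of $T$ at $P$ is $I+\eta H_P$.

**Lemma 4.4 (Linearization).** *The operator $H_P$ is self-adjoint. It has a positive eigenvalue if $f(P)>0$. It is positive semidefinite if $P$ maximizes $f$.*

*Proof.* Let $A=A(P)$ and $D=D(P)$. The product rule gives
$$H_P=\operatorname{ad}_A\circ\operatorname{diag}\circ\operatorname{ad}_A-\operatorname{ad}_D\circ\operatorname{ad}_A.\tag{7}$$
Every factor is self-adjoint, and $\operatorname{ad}_A$ commutes with $\operatorname{ad}_D$ because $[A,D]=0$. Hence $H_P$ is self-adjoint.

If $f(P)>0$, pick $i\ne j$ with $A_{ij}\ne0$. Then $A_{ii}=A_{jj}$ by (1), so $X=e_ie_j^\top-e_je_i^\top$ commutes with $D$. Thus
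$$\langle H_PX,X\rangle=\|\operatorname{diag}[A,X]\|^2=8A_{ij}^2>0.$$

For any $X$, (5) gives $\frac{d}{dt}f(Pe^{tX})=-t\langle H_PX,X\rangle+O(t^2)$. At a maximum this forces $\langle H_PX,X\rangle\ge0$. ∎

Call a critical point $P$ *unstable* if $I+\eta H_P$ has an eigenvalue of modulus greater than $1$. Haar measure has a smooth positive density in every chart, so Haar-null and Lebesgue-null sets agree there.

**Lemma 4.5 (Avoidance).** *For every $\eta>0$, the points whose $T$-orbit converges to an unstable critical point form a null set.*

*Proof.* **Step 1 (Trapped sets are null).** Let $P$ be unstable. Let $F$ be the map $T$ in the chart at $P$, and let $S=I+\eta H_P$. Split vectors orthogonally as $v=v^++v^-$, according to whether the eigenvalues of $S$ have modulus $>1$ or $\le1$. Choose $\varepsilon>0$ with $\|Sv^+\|\ge(1+4\varepsilon)\|v^+\|$ for all $v$. Then choose a closed ball $\mathcal B_P$ about $0$ on which $F-S$ is $\varepsilon$-Lipschitz.

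Put $\phi(v)=\|v^+\|-\|v^-\|$. For $x,y\in\mathcal B_P$ and $v=x-y$,
$$\phi(F(x)-F(y))\ge(1+4\varepsilon)\|v^+\|-\|v^-\|-2\varepsilon\big(\|v^+\|+\|v^-\|\big)=(1+2\varepsilon)\,\phi(x-y).$$
Let $W_P$ be the closed set of points whose whole forward orbit lies in $\mathcal B_P$. For $x,y\in W_P$ the sequence $\phi(F^k(x)-F^k(y))$ is bounded, so $\phi(x-y)\le0$. Hence every line parallel to a fixed vector $v^+\ne0$ meets $W_P$ at most once. By Fubini's theorem, $W_P$ is null.

**Step 2 (Preimages of null sets are null).** The Jacobian determinant of $T$, taken with respect to the invariant volume form, is real-analytic on the connected manifold $SO(n)$. At a maximizer $Q$ of $f$ it equals $\det(I+\eta H_Q)\ge1$, by Lemma 4.4. By (Z), its zero set is null. The complement is covered by countably many open sets on which $T$ is a diffeomorphism onto its image. So $T^{-1}(N)$ is null whenever $N$ is null.

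**Step 3 (Covering).** Regard $\mathcal B_P$ and $W_P$ as subsets of $SO(n)$. By second countability, the interiors of countably many balls $\mathcal B_{P_j}$ cover all unstable points. An orbit converging to an unstable point eventually stays in one of these balls. It therefore starts in $\bigcup_{j,k}T^{-k}(W_{P_j})$, which is null by Steps 1 and 2. ∎

### 4.3 Global Convergence

**Theorem 4.6 (Discrete Global Convergence).** *Let $C_{\rm sig}$ be symmetric, with repeated eigenvalues allowed. Let $0<\eta<2/s^2$; by (2), this includes every $0<\eta<1/L_C$. For the iteration $M_{k+1}=T(M_k)$:*

1. *From every $M_0\in SO(n)$, the iterates converge to a single critical point $M_\infty$ of $f$. Moreover, $\|M_k-M_\infty\|=O(q^k)$ for some $q\in(0,1)$.*
2. *For Haar-almost every $M_0$, the limit satisfies $f(M_\infty)=0$.*

*Proof.* Put $a=\eta(1-\frac12\eta s^2)>0$. By (3), $f(M_k)$ decreases to a limit $f_\infty$, and $\Delta_k=f(M_k)-f_\infty\ge0$ satisfies
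$$a\|\Omega(M_k)\|^2\le\Delta_k-\Delta_{k+1}.\tag{8}$$
So every accumulation point $P$ of the orbit is critical and has $f(P)=f_\infty$.

The set of accumulation points is compact. Cover it by finitely many open neighborhoods from Lemma 4.2, each centered at an accumulation point. Their union contains $M_k$ for all large $k$. Hence there is a constant $K>a$ with $\Delta_k\le K\|\Omega(M_k)\|^2$ for all large $k$. With (8), this gives
$$\Delta_{k+1}\le(1-a/K)\,\Delta_k.$$
By (6) and (8),
$$\|M_{k+1}-M_k\|\le\eta\|\Omega(M_k)\|\le\eta\sqrt{\Delta_k/a}=O(q^k),\qquad q=\sqrt{1-a/K}.$$
Summing the geometric series proves part 1.

By Lemma 4.4, every critical point with $f>0$ is unstable. Part 2 follows from part 1 and Lemma 4.5. ∎

**Corollary 4.7 (Sharpness).** *If $\eta>2/s^2$, then Haar-almost every orbit fails to converge.*

*Proof.* The limit of an orbit is a fixed point of $T$, hence critical. By Lemmas 4.4 and 4.5, it suffices to show that every $P$ with $f(P)=0$ is unstable. At such a point $A=D$, so there are $i,j$ with $A_{ii}-A_{jj}=s$. For $X=e_ie_j^\top-e_je_i^\top$, (7) gives $H_PX=-s^2X$, and $1-\eta s^2<-1$. ∎

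## 5 Conclusion and Limitations

The identity (4) gives both the descent estimate and the gradient inequality, and these two imply that every orbit converges. Comparing two nearby orbits then excludes saddles. The only spectral quantity that restricts the step is the spread $s$, which is unchanged by isotropic shifts.

**Limitations.** The geometric rate is asymptotic. Its prefactor depends on $M_0$, since an orbit can stay near a saddle for arbitrarily long. We do not treat the endpoint $\eta=2/s^2$. As in [9], the global theorem concerns the exact noiseless iteration. The stochastic and Stiefel results of [9] are not revisited.

## Related Works and Proof Roadmap

### Related Works

**Double-Bracket Flows.** These flows go back to Brockett [3] and to Chu and Driessel [5]. The version with generator $[A,\operatorname{diag}A]$ is also known as Wegner's flow [19]. Chen [4] describes its equilibria through partitions of the spectrum and computes the Hessian, which corresponds to (7). His Morse–Bott analysis requires disjoint sets of eigenvalues to have different means, a condition that fails in Remark 4.3. The plane rotation in Lemma 4.4 is the escape direction used in [9]. The factorization in Lemma 3.1 is the one underlying Viviani's isospectral midpoint method [18].

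**Gradient Inequalities.** The passage from a quadratic gradient inequality to a geometric rate is due to Polyak [16]. It is standard in Kurdyka–Łojasiewicz theory that only values above the limit matter [2]. Liu, Wu and So [10] prove the exponent $1/2$ for objectives $\langle N,A\rangle$ with fixed $N$, and the tangent plane in Lemma 4.2 is such an objective. Woodward [20] derives gradient inequalities for squared moment maps from a local normal form. Lemma 4.1 is a trace analogue of the quadratic residual bounds for eigenvalues [11, 17]. What we add is the reduction of the state-dependent problem to block traces by concavity, which gives Lemma 4.2 at every critical point.

**Saddle Avoidance.** The cone estimate in Step 1 of Lemma 4.5 belongs to the Hadamard–Perron method [6], of which we need only this one inequality. Jin et al. [7] also compare two orbits to show that a trapping region is thin. Muşat and Boumal [14] use a growing potential that measures the distance to invariant graphs, which they first construct. Step 3 is the covering argument of [8, 15]. Following Ponomarev, [13] shows that an almost everywhere invertible derivative suffices in Step 2, and verifies this for almost every step size. Evaluating the Jacobian at a maximum gives it here for every step size.

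### Proof Roadmap

| Step | Proof in [9] | Proof here |
|---|---|---|
| Descent | Gradient Lipschitz bound, three Cayley path estimates, integration | One factorization (Lemma 3.1) |
| Single limit | Łojasiewicz inequality, transfer to charts, capture argument | Rounding a projector (Lemmas 4.1, 4.2) |
| Trapped sets are null | Center-stable manifold theorem | One inequality and Fubini (Lemma 4.5, Step 1) |
| Preimages are null | Global derivative bounds for $\Omega$ and $\operatorname{Cay}$ | The Jacobian at one point and (Z) (Lemma 4.5, Step 2) |
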